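# The Residual Tracking Error of RISE Control for MIMO Nonlinear Systems with a Non-Symmetric Input Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the robust integral of the sign of the error (RISE) controller tracks when only the signs of the leading principal minors of the input gain matrix are known. The plant is twice continuously differentiable and has $m\ge2$ inputs, and the reference is smooth with bounded derivatives. The proportional gains $k_i$ and signum gains $C_i$ are large, decrease steeply with $i$, and satisfy $k_i\gg C_i$. We first prove that, semi-globally, the residual state error is $O(k^{-2})$ when the proportional gains are scaled by $k$. We then show that, if the last two channels are coupled with opposite signs, the worst-case residual has the exact order $C_m^3/(C_{m-1}k_{m-1})^2$. The upper bound allows time-varying references, and for $m\ge3$ it needs an explicit lower bound on $k_1,\dots,k_{m-2}$. The matching lower bound is proved for constant references. For these plants the residual is therefore not zero, its order does not depend on $k_m$, and it grows with the cube of $C_m$.

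## I. Introduction

RISE controllers reject smooth uncertainties with a continuous input by integrating the signum of an error signal. In [2], Xian *et al.* proved semi-global asymptotic tracking for a symmetric positive definite input gain. Exponential convergence was obtained in [3], and recent extensions address output feedback [4] and prescribed performance [5].

Less is known for multi-input multi-output (MIMO) systems

$$x^{(n)}=h(X)+g(X)\tau,\qquad X=\big(x,\dot x,\dots,x^{(n-1)}\big),\qquad x,\tau\in\mathbb R^m, \tag{1}$$

in which $g$ is only assumed to have non-zero leading principal minors of known signs. Using the matrix decomposition of [6], [7], Chen *et al.* [8] obtained uniformly ultimately bounded tracking. A continuous design for a two-input subclass was proposed in [9]. Super-twisting controllers for uncertain input matrices, which use a non-Lipschitz proportional term, were studied in [11].

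In [1], Bidikli *et al.* applied a RISE controller with diagonal gains to the whole class (1). They proved boundedness and also stated asymptotic tracking. The latter statement rests on an inequality attributed to [10], namely

$$\int_{t_0}^t|\dot e|\le\gamma_1+\gamma_2\int_{t_0}^t|e|+|e(t)|\qquad\text{for bounded } e,\dot e .$$

This fails for $e=t^{-2}\sin t^2$, $t\ge1$, where the left side diverges and the right side is bounded. It is thus natural to ask: *what accuracy does the controller of [1] deliver, and which of its $2m$ gains determine it?*

In this paper we prove a bound of second order in the inverse proportional gain for all $\mathcal C^2$ plants in the class, under a grading condition on the gains. When the last two channels are coupled with opposite signs, we determine the order of the worst-case residual as a function of the gains. It is

$$\rho\triangleq\frac{C_m^3}{C_{m-1}^2\,k_{m-1}^2}. \tag{2}$$

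For $m\ge3$ the upper bound needs the additional gain condition (9) below. The lower bound concerns constant references. We know of no earlier upper or lower bound of this order.

Several ideas are borrowed. Stabilization by graded diagonal gains goes back to Fisher and Fuller [12]. Absorbing a smooth disturbance into the potential energy is the device of [2]. Our first theorem views the loop as a relay acting through fast stable dynamics, as in chattering analysis [13]. The lower bound selects nested expanding curves, as in work on Fermi acceleration [14], and steers a slow variable in the manner of [15].

Sections II and III present the error system and the gain conditions. The results are stated in Section IV and illustrated in Section V. Section VI concludes, and the proofs are in the appendices.

## II. Error System Development

Let $m\ge2$ and $n\ge1$. We assume that $h,g\in\mathcal C^2$, that the leading principal minors of $g$ never vanish, and that the reference $x_r\in\mathcal C^{n+2}$ is bounded together with its first $n+2$ derivatives. The vector $X_r$ is formed from $x_r$ as $X$ is from $x$.

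Let $D$ be the diagonal sign matrix for which $G\triangleq gD$ has positive leading principal minors. This is the matrix assumed known in [1]. We factor

$$G=L\Delta U,\qquad M\triangleq G^{-1},$$

with $L$ unit lower triangular, $\Delta$ positive diagonal and $U$ unit upper triangular.

As in [1], let $e_1\triangleq x_r-x$, $e_2\triangleq\dot e_1+e_1$, and $e_j\triangleq\dot e_{j-1}+e_{j-1}+e_{j-2}$ for $3\le j\le n$. For a fixed positive diagonal matrix $\alpha$, put

$$w\triangleq e_n,\qquad \zeta\triangleq(e_1,\dots,e_{n-1}),\qquad r\triangleq\dot w+\alpha w,\qquad z\triangleq(\zeta,w,r).$$

The pair $(\zeta,w)$ is an invertible linear function of $X_r-X$. The derivative $\dot\zeta$ is linear in $(\zeta,w)$, and

$$\tfrac{d}{dt}\|\zeta\|\le-\|\zeta\|+\|w\|. \tag{3}$$

From (1), $\dot w=f-GD\tau$, where $f(t,\zeta,w)$ is $x_r^{(n)}-h(X)$ plus a linear function of $(\zeta,w)$. Differentiating $D\tau=M(f-\dot w)$ gives

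$$M\ddot w=-D\dot\tau+d+B\dot w, \tag{4}$$

where $d\triangleq\partial_t(Mf)+\partial_\zeta(Mf)\dot\zeta$ and $B\triangleq\partial_w(Mf)-\dot M$. Both are $\mathcal C^1$ functions of $(t,z)$, and $d$ does not depend on $r$. While $z$ stays in a bounded set, $B$, $d$, $\dot d$, the matrices $L^{\pm1},\Delta^{\pm1},U^{\pm1}$ and the time derivatives of these matrices have bounds that do not depend on the controller.

We abbreviate the last two indices as $a\triangleq m-1$ and $b\triangleq m$. Let $\hat G$ be the inverse of the trailing $2\times2$ block of $M$, so that $\hat G=G$ if $m=2$. Its factors are the trailing blocks of $L,\Delta,U$:

$$\hat G=\begin{bmatrix}1&0\\ l&1\end{bmatrix}\begin{bmatrix}1/\mu_a&0\\0&1/\mu_b\end{bmatrix}\begin{bmatrix}1&u\\0&1\end{bmatrix},\qquad \mu_a,\mu_b>0 .$$

We call the last two channels **opposed** if

$$\sup_t\,(ul)\big(X_r(t)\big)<0. \tag{5}$$

This is an open condition. For $m=2$ it says that $g_{12}g_{21}\det g$ is negative, uniformly along the reference.

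## III. Controller Formulation

With $K=\mathrm{diag}\{k_i\}$ and $C=\mathrm{diag}\{C_i\}$, the controller is

$$\tau=\tau_0+DK\Big[w(t)-w(t_0)+\alpha\int_{t_0}^tw\Big]+DC\int_{t_0}^t\sigma,\qquad \sigma\in\mathrm{Sgn}(w). \tag{6}$$

Solutions are understood in the sense of Filippov [16], so $\sigma_i\in[-1,1]$ where $w_i=0$. Substituting (6) into (4) yields

$$M\ddot w=-Kr-C\sigma+d+B\dot w. \tag{7}$$

We call the gains **$\gamma$-graded** if, for all applicable $i$,

$$C_m\ge\gamma,\qquad C_i\ge\gamma C_{i+1},\qquad k_i\ge\gamma k_{i+1},\qquad k_i\ge\gamma C_i. \tag{8}$$

This follows the tuning order of [1], in which $C$ is chosen from the last entry upward and $K$ is then taken large. No upper bound is imposed on any of the ratios. Define

$$\kappa_i\triangleq\max_{j\le i}\frac{C_j}{k_j},\qquad \nu\triangleq\frac{C_b^2}{C_ak_a},\qquad \delta\triangleq\frac{k_b\nu^2}{C_a}.$$

Then $\rho=\nu^2/C_b$, $\kappa_m\le1/\gamma$ and $\delta\le\nu\le C_b/k_a$. One of our theorems also requires

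$$k_i\ge C_i/\delta,\qquad i=1,\dots,m-2. \tag{9}$$

This condition is void for $m=2$. Otherwise it can be met by increasing $k_1,\dots,k_{m-2}$, which does not change $\rho$.

For a fixed $R>0$, the **worst-case residual** is

$$\mathcal E\triangleq\sup\Big\{\limsup_{t\to\infty}\|X(t)-X_r(t)\|\ :\ \text{solutions with }\|z(t_0)\|\le R\Big\}.$$

*Remark 1:* We regard $\tau_0$ as part of the initial state, whereas [1] sets $\tau_0=0$. A non-zero $\tau_0$ is equivalent to taking $\tau_0=0$ with the drift $h+g\tau_0$, that is, to a constant input load. The error system (7) is the same in both cases.

## IV. Stability Analysis

The positive constants $\gamma_0$ and $c$, and those implied by $O(\cdot)$, depend only on $h,g,x_r,\alpha$ and $R$. They never depend on $K$, $C$ or $\gamma$. The value of $c$ may change between occurrences, and $A\asymp A'$ means $A/c\le A'\le cA$.

**Theorem 1 (Bound for the whole class).** There is $\gamma_0$ such that, for $\gamma$-graded gains with $\gamma\ge\gamma_0$, every solution with $\|z(t_0)\|\le R$ is global and bounded and satisfies

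$$\limsup|\dot w_i|\le c\kappa_i,\qquad \limsup|w_i|\le\frac{c}{k_i}\limsup\|\dot w\|,\qquad i=1,\dots,m. \tag{10}$$

In particular, $\mathcal E\le c\,\kappa_m/k_m$.

*Proof:* See Appendix B.

**Theorem 2 (Upper bound for opposed channels).** Assume (5). There is $\gamma_0$ such that $\mathcal E\le c\rho$ for all $\gamma$-graded gains with $\gamma\ge\gamma_0$ that satisfy (9).

*Proof:* See Appendix C.

**Theorem 3 (Lower bound for opposed channels).** Assume (5), and let $x_r$ be constant. There is $\gamma_0$ such that, for all $\gamma$-graded gains with $\gamma\ge\gamma_0$, some solution satisfies $\|z(t)\|\le c\nu\le R$ for all $t\ge t_0$ and

$$\limsup_{t\to\infty}|w_m(t)|\ge0.4\,\frac{\mu_a^2u^2}{\mu_b}\,\rho, \tag{11}$$

where $\mu_a,\mu_b,u$ are evaluated at $X_r$. In particular, $\mathcal E\ge\rho/c$.

*Proof:* See Appendix D.

**Corollary 1 (Exact order).** Assume (5), let $x_r$ be constant, and let $\gamma$ be sufficiently large.

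1. $\mathcal E\asymp\rho$, uniformly over all $\gamma$-graded gains that satisfy (9).
2. If $(K_0,C)$ is $\gamma$-graded and $K=kK_0$ with $k\ge1$, then $k^2\mathcal E$ lies between two positive numbers that do not depend on $k$.

*Proof:* Combine Theorem 3 with Theorem 2 for the first claim, and with Theorem 1 for the second. ∎

*Remark 2:* The following informal picture guides the proofs. Suppose channel $b$ oscillates with half-period $T$, and hence with amplitude about $C_bT^2$. With opposed couplings, a switching of $\sigma_b$ can add energy to both channels at once. Channel $a$ gains at most a fraction of order $C_b/C_a$ of its energy, and loses a fraction of order $k_aT$ before the next switching. The oscillation can therefore persist up to $T\approx C_b/(C_ak_a)$, where the amplitude is $\rho$.

*Remark 3:* For any fixed value of the constant $\gamma_2$ in [1], graded gains with large $\gamma$ satisfy the conditions imposed on $C$ there, and $K$ may be arbitrarily large. In view of Remark 1, Theorem 3 shows that the asymptotic tracking statement [1, Theorem 2] does not hold on the whole class.

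## V. Examples

Consider $\dot x=g\tau$ with a constant reference, where $g$ is the planar rotation through an unknown angle $\varphi\in(0,\pi/2)$. This is the simplest model of positioning with a misaligned camera. Here

$$D=I,\qquad l=-u=\tan\varphi,\qquad \mu_a=1/\cos\varphi,\qquad \mu_b=\cos\varphi .$$

The channels are opposed for every such angle, although $g+g^T$ is positive definite. For sufficiently graded gains,

$$0.4\,\frac{\sin^2\varphi}{\cos^5\varphi}\,\frac{C_2^3}{C_1^2k_1^2}\ \le\ \mathcal E\ \le\ c\,\frac{C_2^3}{C_1^2k_1^2}.$$

Within (8), raising $C_1$ improves the order exactly as much as raising $k_1$. Raising $k_2$ does not improve it. Multiplying both signum gains by a common factor worsens it by that factor.

The manipulator simulated in [1] is not of this type. In the notation used there, $D=I$, $g_{12}=-(1.04\cos q_2+0.6\sin q_2)$ and $g_{21}=g_{12}-0.97$. Both entries are negative on the range $|q_2|\le45^\circ$ of the reference, so that simulation does not test opposed channels.

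## VI. Conclusion

With graded gains and only the signs of the leading principal minors known, RISE control has a residual of at most second order in the inverse proportional gain. For opposed last channels, a constant reference and gains that satisfy (9), the worst-case residual has the exact order (2).

The lower bound is a worst-case statement about the state error. It says nothing about typical initial states, and for $n\ge2$ the position error alone may be smaller. We have not determined the exact order for plants that violate (5).

## Appendix A: Two Scalar Lemmas

Symbols introduced in an appendix are local to it, and $\gamma$ is always taken sufficiently large. Differential relations hold almost everywhere. An absolutely continuous $y$ has $\dot y=0$ almost everywhere on $\{y=0\}$. Hence $\frac d{dt}|y|=\varsigma\dot y$ for any selection $\varsigma\in\mathrm{Sgn}(y)$.

**Lemma 1.** Let $y,\pi$ be bounded and absolutely continuous, and let $k,C_0>0$ and $\alpha_0\ge0$. Suppose that for large $t$

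$$\tfrac d{dt}(ky+\pi)=-C_0\varsigma-\alpha_0y+\phi,\qquad \varsigma\in\mathrm{Sgn}(y),\quad|\phi|\le C_0/2 .$$

Then $\limsup|y|\le(2/k)\limsup|\pi|$.

*Proof:* Take $\pi_0>\limsup|\pi|$. For large $t$, if $|ky+\pi|>\pi_0$, then $y$ has the sign of $ky+\pi$, so $|ky+\pi|$ decreases at rate at least $C_0/2$. Eventually $|ky+\pi|\le\pi_0$, and hence $k|y|\le2\pi_0$. ∎

**Lemma 2.** Suppose that $\mu>0$ and

$$\dot y=q+\psi,\qquad \mu\dot q=-kq-C_0\varsigma+d_0+\phi,\qquad\varsigma\in\mathrm{Sgn}(y),$$

and that $\mu$, $1/\mu$, $|\dot\mu|$, $|d_0|$, $|\dot d_0|$, $k|q|/C_0$ and $k^2|y|/C_0$ are at most $c_1$. There is $\theta>0$ such that, for sufficiently large $k$ and $C_0$, the function

$$E\triangleq\tfrac12\mu q^2+C_0|y|-d_0y+\theta k\mu yq$$

satisfies $E\asymp q^2+C_0|y|$, $\ |q|+k|y|=O(\sqrt E)$, $\ k\sqrt E=O(C_0)$, and

$$\dot E=-k\mathcal Q+(q+\theta ky)\phi+O(C_0|\psi|),\qquad\mathcal Q\asymp E .$$

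All constants and thresholds depend only on $c_1$.

*Proof:* Differentiation gives the stated identity, with last term $\psi(C_0\varsigma-d_0+\theta k\mu q)$ and

$$\mathcal Q=\Big(1-\theta\mu-\frac{\dot\mu}{2k}\Big)q^2+\theta C_0|y|+\Big(\frac{\dot d_0}{k}-\theta d_0\Big)y+\theta(k-\dot\mu)yq .$$

Since $k^2y^2\le c_1C_0|y|$, for every $\epsilon>0$ we have $\theta k|yq|\le\epsilon q^2+\theta^2c_1C_0|y|/(4\epsilon)$. Choose $\epsilon$ small, then $\theta$ small, and then $k,C_0$ large. Both $E$ and $\mathcal Q$ are then comparable to $q^2+C_0|y|$. The remaining bounds follow from the hypotheses on $k|q|$ and $k^2|y|$. ∎

## Appendix B: Proof of Theorem 1

By (3) and $\dot w=-\alpha w+r$, the pair $(\zeta,w)$ obeys a stable linear system with input $r$. Choose $R_1$ such that $\|(\zeta,w)\|<R_1$ whenever its initial norm is at most $R$ and $\|r\|\le1+r_0(t)$ with $r_0\ge0$ and $\int r_0\le1$.

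Put $v\triangleq L^{-1}r$. By (7),

$$\dot v=-\Delta UKLv-\Delta UC\sigma+N(t,z),$$

where $N$ does not depend on $K,C$ and is bounded when $z$ is. The entry

$$(UKL)_{ij}=\sum_{s\ge\max(i,j)}U_{is}k_sL_{sj}$$

is $O(k_{\max(i,j)})$, and it equals $k_i(1+O(1/\gamma))$ for $i=j$. Hence, while $\|(\zeta,w)\|\le R_1$ and $\|N\|\le C_m$,

$$\tfrac d{dt}|v_i|\le-c_0k_i|v_i|+c_1\Big(k_i\sum_{j<i}|v_j|+\sum_{j>i}k_j|v_j|+C_i\Big), \tag{12}$$

where $c_0,c_1>0$ are determined by $R_1$.

Let $V\triangleq\max_i\theta^i|v_i|$ with $0<\theta<1$. At a maximizing index, the two sums in (12) total at most $mk_i(\theta+\theta^{-m}/\gamma)|v_i|$. Choose $\theta$ small and then $\gamma$ large. For some $c_2$, we get $\dot V\le-\frac12c_0k_m(V-c_2/\gamma)$ whenever $V>c_2/\gamma$. Consequently

$$\|r(t)\|\le c_3\big(Re^{-c_0k_m(t-t_0)/2}+1/\gamma\big), \tag{13}$$

where $c_3\ge1$ is determined by $R_1$.

Take $\gamma$ larger than the supremum of $\|N\|$ on the set

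$$\|(\zeta,w)\|\le R_1,\qquad \|r\|\le c_3(R+2).$$

Take it also so large that $c_3/\gamma\le1$ and the exponential term of (13) has integral at most one. By (13) and the choice of $R_1$, the solution cannot reach the boundary of this set. It is therefore global and bounded, and so is $\tau=DM(f-\dot w)$.

Next, (8) implies

$$k_j\kappa_j\le k_i\kappa_i/\gamma\qquad(j>i). \tag{14}$$

Indeed, $k_jC_s/k_s$ is at most $k_i\kappa_i/\gamma$ for $s\le i$, and at most $C_s\le C_i/\gamma$ for $i<s\le j$.

Put $\beta_i\triangleq\limsup|v_i|/\kappa_i$. From (12) and (14),

$$\beta_i\le c\Big(1+\sum_{j<i}\beta_j+\gamma^{-1}\sum_{j>i}\beta_j\Big).$$

Induction on $i$ gives $\max_i\beta_i\le c(1+\gamma^{-1}\max_i\beta_i)$, so $\beta_i\le c$. Since $L$ is lower triangular, $\limsup|r_i|\le c\kappa_i$. The equation $\dot w_i=r_i-\alpha_iw_i$ now gives the first bound in (10).

Finally, (7) can be written as

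$$\tfrac d{dt}(Kw+M\dot w)=-C\sigma-K\alpha w+d+(B+\dot M)\dot w .$$

The last two terms are $O(1)$. Applying Lemma 1 to each row gives the second bound in (10), and (3) then gives $\mathcal E\le c\kappa_m/k_m$. ∎

## Appendix C: Proof of Theorem 2

All estimates are for large $t$. By Theorem 1, $\|z\|\le c/\gamma$. By (5), the function $\lambda\triangleq-u/l$ then satisfies $\lambda\asymp1$ and $\dot\lambda=O(1)$ along the solution.

### Step 1: Reduction to two channels

Let $w^\circ$ consist of the first $m-2$ entries of $w$. Let $M^\circ$ be the block of $M$ in the last two rows and first $m-2$ columns. By (9) and (10), $\dot w^\circ=O(\delta)$. Define $p,q,y$ by

$$\begin{bmatrix}p\\ q+lp\end{bmatrix}=\begin{bmatrix}\dot w_a\\ \dot w_b\end{bmatrix}+\hat GM^\circ\dot w^\circ,\qquad y\triangleq w_b-lw_a .$$

Then

$$\dot w_a=p+O(\delta),\qquad\dot w_b=q+lp+O(\delta),\qquad\dot y=q+O(|w_a|+\delta). \tag{15}$$

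The last two rows of (7) become

$$\mu_a\dot p=-k_ap-C_a\sigma_a-uC_b\sigma_b+(d_a+ud_b)+\phi_a, \tag{16}$$

$$\mu_b\dot q=-k_bq-C_b\sigma_b+d_b+\phi_b, \tag{17}$$

where

$$\phi_a=O\big(k_a(|w_a|+\delta)+k_b(|p|+|q|+|y|)\big),\qquad\phi_b=O\big(k_b(|p|+|w_a|+|y|+\delta)+|q|\big).$$

### Step 2: Preliminary bounds

By (9), $\kappa_a=C_a/k_a$. Thus (10) and (14) give

$$k_a|p|\le cC_a,\qquad k_b(|p|+|q|)\le cC_a/\gamma,\qquad k_a|w_a|+k_b|y|+k_a\delta\le cC_b .$$

It follows that $\frac d{dt}(k_aw_a+\mu_ap)=-C_a\sigma_a+O(C_a/\gamma)$. Lemma 1 yields $k_a^2|w_a|\le cC_a$.

Lemma 2 therefore applies to $(w_a,p)$, with $\phi=\phi_a-uC_b\sigma_b$. It provides $E_a\asymp\mathcal Q_a\asymp p^2+C_a|w_a|$. Since $C_a\delta=k_b\nu^2$,

$$\dot E_a\le-k_aE_a/c+c\sqrt{E_a}\,\big(C_b+k_b|p|+k_b|q|\big)+ck_b\nu^2 .$$

Let $\bar p,\bar q$ be the upper limits of $|p|,|q|$. The last inequality and (17) give, respectively,

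$$\bar p\le c\big(C_b+k_b\bar p+k_b\bar q\big)/k_a,\qquad \bar q\le c(\bar p+C_b/k_b).$$

Hence $\bar p\le cC_b/k_a$ and $\bar q\le cC_b/k_b$. Using (10) and (17) once more,

$$k_b|q|\le cC_b,\qquad k_b^2|y|\le cC_b,\qquad|\dot q|\le cC_b. \tag{18}$$

Let $\varsigma\triangleq\mathrm{sgn}\,y$. By (18), Lemma 2 applies to $(y,q)$, with $\phi=\phi_b-C_b(\sigma_b-\varsigma)$. It provides $E_b\asymp\mathcal Q_b\asymp q^2+C_b|y|$.

### Step 3: The exchange of energy

Define

$$W\triangleq C_b(\sigma_b-\varsigma)q,\qquad \tilde E_a\triangleq E_a-\lambda C_b\big(|w_b|-|y|\big).$$

Since $\big||w_b|-|y|\big|\le|lw_a|$, we have $\tilde E_a=(1+O(1/\gamma))E_a$. Note also that $\sigma_b=\varsigma$ unless $|y|\le|lw_a|$. By (15),

$$\tfrac d{dt}(\tilde E_a-E_a)=uC_b\sigma_bp-\lambda W+O(E_a+C_b\delta).$$

The first term cancels the term $-uC_b\sigma_bp$ in $\dot E_a$. We obtain

$$\dot{\tilde E}_a=-k_a\mathcal Q_a-\lambda W+O(\mathcal R),\qquad \dot E_b=-k_b\mathcal Q_b-W+O(\mathcal R), \tag{19}$$

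where $\mathcal R\triangleq\gamma^{-1/2}(k_aE_a+k_bE_b)+k_b\nu^2$.

To verify the remainders, use the bounds of Lemma 2. They give

$$\sqrt{E_a}\,|\phi_a|+\sqrt{E_b}\,|\phi_b|=O\big(k_bE_a+E_b+k_b\sqrt{E_aE_b}+C_a\delta\big)=O(\mathcal R).$$

The other relay terms are of size $k_aC_b|w_a|$ and $k_bC_b|y||\sigma_b-\varsigma|$, and both are $O(k_aE_a/\gamma)$. The terms containing $\psi$ are $O(E_a+C_a\delta)$.

The term $W$ drops out of the derivative of $H\triangleq\tilde E_a-\lambda E_b$. When $H\ge0$ we have $E_b\le cE_a$, so (19) gives $\dot H\le-k_aH/c+ck_b\nu^2$. Eventually $H\le c\nu^2$, and hence

$$E_a\le c(E_b+\nu^2). \tag{20}$$

### Step 4: A Lyapunov function

Choose a constant $c_1$ such that $\ell\triangleq c_1\tilde E_a/C_a\ge|lw_a|$. Let $[y]_\ell$ denote $y$ clipped to $[-\ell,\ell]$, and let sat denote clipping to $[-1,1]$. For a constant $\Lambda\ge1$, define

$$\Psi\triangleq\mathrm{sat}\Big(\frac q{\Lambda\nu}\Big)[y]_\ell,\qquad V\triangleq\tilde E_a+E_b-c_2C_b\Psi,$$

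where $c_2$ is a constant with $c_2\ge4\lambda+2$. Since $C_b|\Psi|\le cE_a/\gamma$, we have $V\asymp E_a+E_b$.

Let $\chi$ and $\chi'$ be the indicators of $\{|y|\le\ell\}$ and $\{|q|\le\Lambda\nu\}$. Then

$$|W|\le2C_b|q|\chi,\qquad q\,\mathrm{sat}\Big(\frac q{\Lambda\nu}\Big)\ge|q|-\Lambda\nu\chi' .$$

Moreover $\frac d{dt}[y]_\ell=\chi\dot y+(1-\chi)\varsigma\dot\ell$. Together with (15), (18) and $C_b^2/(C_a\nu)=k_a$, this gives

$$C_b\dot\Psi\ge C_b|q|\chi-C_b\Lambda\nu\chi\chi'+\omega\,\dot{\tilde E}_a-\frac{c\,k_aE_a}{\Lambda}-c\mathcal R$$

for a function $\omega$ with $|\omega|\le c_1/\gamma$. Here $c$ does not depend on $\Lambda$.

In the resulting bound for $\dot V$, the coefficient $1-c_2\omega$ of $\dot{\tilde E}_a$ lies in $[\frac12,2]$. By the choice of $c_2$, the term $-c_2C_b|q|\chi$ dominates the terms of (19) that contain $W$. Choosing $\Lambda$ large and then $\gamma$ large, we get

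$$\dot V\le-(k_aE_a+k_bE_b)/c+ck_b\nu^2+c_2C_b\Lambda\nu\chi\chi' .$$

If $\chi\chi'=1$, then $E_b\le c(\nu^2+E_a/\gamma)$, and (20) forces $V\le c\nu^2$. Hence there is $c_3$ such that $\dot V\le-k_bV/c$ whenever $V\ge c_3\nu^2$. It follows that $\limsup V\le c_3\nu^2$.

Eventually, then, $|y|+|w_a|\le c\nu^2/C_b=c\rho$ and $\|\dot w\|\le c\nu$. For $i\le m-2$, (10) and (9) give

$$|w_i|\le c\nu/k_i\le c\nu\delta/C_i\le c\rho .$$

By (3), $\mathcal E\le c\rho$. ∎

## Appendix D: Proof of Theorem 3

Here $o(1)$ denotes a quantity that tends to zero as $\gamma\to\infty$, uniformly over $\gamma$-graded gains.

### Step 1: Reduction and scaling

We seek a solution with $w_i\equiv0$ for $i\le m-2$. The last two rows of (7), together with the equation for $\zeta$, then form a closed autonomous system. Along the solution constructed below, $\ddot w=O(C_a)$. The first $m-2$ rows thus require $C_i\sigma_i=O(C_a)$, which is compatible with $|\sigma_i|\le1$ by (8).

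Let $l,u,\mu_a,\mu_b$ now denote the values at $z=0$, and put $y\triangleq w_b-lw_a$. The reduced system is

$$\mu_a\ddot w_a=-k_a\dot w_a-C_a\sigma_a-uC_b\sigma_b+\phi_a,\qquad\mu_b\ddot y=-k_b\dot y-C_b\sigma_b+\phi_b,$$

where

$$\phi_a=-k_a\alpha_aw_a-uk_br_b+\psi_a,\qquad\phi_b=-k_b(l\dot w_a+\alpha_bw_b)+\psi_b .$$

The vector $(\psi_a,\psi_b)$ is a constant matrix times

$$-\big(\hat G-\hat G|_{z=0}\big)(Kr+C\sigma)_{a,b}+\hat G\,(d+B\dot w)_{a,b}.$$

Since the reference is constant, $d$ vanishes at $(\zeta,w)=0$. Reversing the signs of $w_a$ and $\sigma_a$ if necessary, we may assume $u>0>l$.

Introduce

$$\eta\triangleq\frac{uC_b}{C_a},\quad T\triangleq\frac{\mu_a\eta}{k_a},\quad\beta\triangleq\frac{k_bT}{\mu_b},\quad y_0\triangleq\frac{C_bT^2}{\mu_b},\quad w_0\triangleq\frac{\beta y_0}{|l|},\quad\varepsilon\triangleq\frac1T\sqrt{\frac{\mu_aw_0}{C_a}} .$$

With $s\triangleq\sqrt{k_b/k_a}$, the quantities $\eta,s,T$ are $o(1)$, and

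$$\varepsilon\asymp\eta s,\qquad\beta\asymp\eta s^2,\qquad y_0=\frac{\mu_a^2u^2}{\mu_b}\rho\asymp T\nu .$$

Put $w_a=w_0Z$, $y=y_0Y$ and $\zeta=y_0\Xi$, and let a prime denote $T\,d/dt$. Then $w_b=y_0(Y-\beta Z)$, and

$$\begin{aligned}\varepsilon Z'&=P,&\varepsilon P'&=-\sigma_a-\eta\sigma_b-\varepsilon\eta(P+f_a),&\sigma_a&=\mathrm{sgn}\,Z,\\ Y'&=Q,&Q'&=-\sigma_b-\beta(Q+f_b),&\sigma_b&=\mathrm{sgn}(Y-\beta Z),\end{aligned} \tag{21}$$

where $f_a=-\phi_a/(C_a\varepsilon\eta)$ and $f_b=-\phi_b/(C_b\beta)$.

Fix $\sigma_a,\sigma_b$ and a bounded set of the scaled variables. In the $\mathcal C^1$ norm on this set,

$$w_a=O(\varepsilon Ts\nu),\qquad\dot w_a=O(s\nu),\qquad\zeta,\,w_b=O(T\nu),\qquad\dot w_b=O(\nu).$$

Hence $\psi_a,\psi_b=O(C_aT\nu+\nu)=O(\nu)$. Since $C_a\varepsilon\eta\asymp sk_a\nu$ and $C_b\beta\asymp k_b\nu$, it follows that

$$f_a=O(\varepsilon T+s),\qquad f_b=O(s+T+1/k_b),\qquad\Xi'=O(T).$$

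All three are therefore $o(1)$ in $\mathcal C^1$.

### Step 2: Two energies

Define

$$I_a\triangleq P^2+2|Z|+2\eta\sigma_bZ,\qquad I_b\triangleq Q^2+2\sigma_bY .$$

We work where $I_a,I_b\in[\frac12,\frac32]$ and $\|\Xi\|\le1$. There $\|w\|<y_0$, so (3) preserves the bound on $\Xi$.

At a zero of $Z$ we have $|P|=\sqrt{I_a}$. At a zero of $Y-\beta Z$, its derivative is $Q-(\beta/\varepsilon)P=\pm\sqrt{I_b}+o(1)$. Both switching functions thus have continuous, non-zero derivatives at their zeros. This determines the subsequent signs even at a simultaneous switching. Solutions of the reduced system are therefore unique, and they and their switching times depend continuously on the initial state.

Call a switching of $\sigma_b$ a *kick*. If $\varsigma$ is the new value of $\sigma_b$, call $\xi\triangleq\varsigma Z$ the *strength* of the kick. At a kick $Y=\beta Z$, so $I_a$ jumps by $4\eta\xi$ and $I_b$ jumps by $4\beta\xi$. The two jumps have the same sign because the channels are opposed. Between kicks,

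$$I_a'=-2\eta P(P+f_a),\qquad I_b'=-2\beta Q(Q+f_b).$$

From one kick to the next, $Q$ passes between the values $\pm\sqrt{I_b}+o(1)$ at speed $1+o(1)$. The duration is therefore $2\sqrt{I_b}+o(1)$, and $\int Q^2=\frac23I_b^{3/2}+o(1)$. Integrating

$$\varepsilon(ZP)'=\tfrac32P^2-\tfrac12I_a+o(1)$$

gives $\int P^2=\frac23I_a\sqrt{I_b}+o(1)$. From just before one kick to just before the next, the energies consequently change by

$$\tfrac43\eta\big(3\xi-I_a\sqrt{I_b}+o(1)\big)\qquad\text{and}\qquad\tfrac43\beta\big(3\xi-I_b^{3/2}+o(1)\big). \tag{22}$$

Let $\mathcal B\triangleq[0.99,1.01]\times[0.81,1.21]$. Call a kick *admissible* if, with $I_a$ evaluated just before it,

- $I_a\ge0.995$ and $3\xi\in[0.79,0.81]$, or
- $I_a\le1.005$ and $3\xi\in[1.19,1.21]$.

On $\mathcal B$ we have $0.891\le I_a\sqrt{I_b}\le1.111$. By (22), $I_a$ decreases in the first case and increases in the second. Also, $I_b^{3/2}$ equals $0.729$ and $1.331$ at the ends of its range, so $I_b$ moves inward near either end. All increments are $o(1)$.

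Hence, *if $(I_a,I_b)\in\mathcal B$ just before an admissible kick, the same holds just before the next kick.* It remains to find a solution all of whose kicks are admissible.

### Step 3: Derivatives of the transition maps

Call the motion between consecutive zeros of $Z$ an *arch*. At such a zero, describe the state by the signs of $P$ and $\sigma_b$ and by

$$\mathbf x\triangleq(v,I_b,Q,\Xi),\qquad v\triangleq|P| .$$

Note that $Y=\sigma_b(I_b-Q^2)/2$. Let $\mathbf e_v,\mathbf e_Q$ denote coordinate vectors.

Let $\vartheta$ be the scaled time divided by $\varepsilon$. In this time, and for fixed signs, (21) is an $O(\varepsilon)$ perturbation in $\mathcal C^1$ of a parabolic motion of $Z$ with $Y,Q,\Xi$ frozen. Arches have bounded duration and end transversally. The estimates below follow from this by differentiable dependence on initial data.

*Arches without a kick.* The duration is $2v+o(1)$ in $\vartheta$. By (21) and the equations for $I_a'$ and $I_b'$, the arch acts as

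$$\mathbf x\mapsto\mathbf x-2\varepsilon\sigma_bv\,\mathbf e_Q+o(\varepsilon)\qquad\text{in }\mathcal C^1 .$$

The matrix $\mathbf e_Q\mathbf e_v^T$ has square zero. Therefore $N=O(1/\varepsilon)$ consecutive arches of this kind have the Jacobian

$$\mathrm{Id}-2\varepsilon N\sigma_b\,\mathbf e_Q\mathbf e_v^T+o(1). \tag{23}$$

*An arch with a kick.* Suppose the kick occurs while $|Z|$ is increasing, with $3\xi\in[0.79,1.21]$ and with $(I_a,I_b)\in\mathcal B$ just before it. At the kick, $P^2=I_a-2\xi+o(1)>0.16$. Consider a non-zero tangent vector at the start of the arch that satisfies

$$\|\mathrm d\mathbf x\|\le3|\mathrm dY|. \tag{24}$$

Differentiating the equation $Y=\beta Z$ for the kick time $\vartheta_*$ gives

$$\mathrm d\vartheta_*=-\frac{\mathrm dY+O(\varepsilon)\|\mathrm d\mathbf x\|}{\varepsilon\,(Q+o(1))}.$$

Since $\mathrm d\xi=|P|\,\mathrm d\vartheta_*+O(\|\mathrm d\mathbf x\|)$, with $P$ evaluated at the kick, we obtain

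$$|\mathrm d\xi|\asymp|\mathrm d\vartheta_*|\asymp|\mathrm dY|/\varepsilon. \tag{25}$$

At the end of the arch, $v_+^2=v^2+4\eta\xi+O(\varepsilon\eta)$, while $Y,Q,\Xi$ have changed by $O(\varepsilon)$. These remainders are in $\mathcal C^1$ with respect to $(\mathbf x,\vartheta_*)$, regarded as independent variables. By (25),

$$|\mathrm dv_+|\asymp\eta|\mathrm d\xi|\asymp|\mathrm dY|/s,$$

and all other components of the image vector are $O(|\mathrm dY|)$. The image vector is thus $\mathrm dv_+(\mathbf e_v+o(1))$.

*Return to the cone.* Follow this vector through $N$ further arches without a kick, up to a time within $o(1)$ of the next kick. There

$$|Q|=\sqrt{I_b}+o(1),\qquad 2\varepsilon N=2\sqrt{I_b/I_a}+o(1)\in[1.7,2.3].$$

By (23), the new vector satisfies

$$\mathrm d\mathbf x=\mathrm dv_+\big(\mathbf e_v-2\varepsilon N\sigma_b\mathbf e_Q+o(1)\big),\qquad\mathrm dY=\mathrm dv_+\big(2\varepsilon NQ+o(1)\big). \tag{26}$$

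In particular $\|\mathrm d\mathbf x\|\le2.6|\mathrm dv_+|$ and $|\mathrm dY|\ge1.5|\mathrm dv_+|$, so (24) holds again.

### Step 4: Selection of the solution

Consider a compact regular $\mathcal C^1$ arc of states with $Z=0$, with $\|\Xi\|\le1$, and with common signs of $P$ and $\sigma_b$. Call it *good* if:

1. its tangent vectors satisfy (24);
2. from each of its points, the first arch contains a kick, at which $|Z|$ is increasing and just before which $(I_a,I_b)\in\mathcal B$;
3. the values of $3\xi$ along the arc fill exactly $[0.79,1.21]$.

A good arc exists. Take $P=Q=1$ and $\Xi=0$, and let $Y$ range over a suitable subinterval of $(-\varepsilon,0)$. Then $\vartheta_*=-Y/\varepsilon+o(1)$, $\xi=\vartheta_*-\vartheta_*^2/2+o(1)$ and $\|\mathrm d\mathbf x\|=2|\mathrm dY|$.

We claim that *every good arc contains a compact subarc whose first kicks are admissible and which the flow carries onto a good arc for the following kick.*

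By (25), a good arc has length $O(\varepsilon)$. Hence one of the conditions $I_a\ge0.995$ and $I_a\le1.005$ holds along the whole arc. Let $\Gamma$ be the subarc on which $3\xi$ lies in the corresponding interval. Its kicks are admissible, and $v_+$ varies monotonically along it by an amount $\asymp\eta$.

For each point of $\Gamma$, count the subsequent arches completed strictly before the next kick. Let $N_0$ be the smallest count, and advance $\Gamma$ through its kicked arch and $N_0$ more arches. By (23), the image has length $O(\eta)$. One of its points is kicked in the next arch, and so has $Y=O(\varepsilon)$. Thus the whole image is within time $o(1)$ of the next kick, and (26) applies along it.

By (26), $Y$ varies along the image by an amount $\asymp\eta$. Since $Y$ changes by $O(\varepsilon)$ per arch, some point needs at least $\eta/(c\varepsilon)\asymp1/s$ more arches to reach its kick.

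The unwrapped polar angle of $(Z,P)$ at the next kick is continuous on $\Gamma$. By the preceding paragraph, it varies by more than two full turns once $s$ is small. Let $\varsigma$ be the value of $\sigma_b$ after that kick. On some subarc, the angle stays in and completely traverses one copy of the quadrant $\{\varsigma Z\ge0,\ \varsigma P\ge0\}$. Along this subarc the strength of the next kick passes from $0$ to $I_a/2+o(1)>0.49$.

By continuity, there is a smaller compact subarc on which three times this strength fills exactly $[0.79,1.21]$. All its points are kicked in the same arch. Its image at the start of that arch satisfies condition 1 by (26), condition 2 by Step 2 and the choice of quadrant, and condition 3 by construction. This proves the claim.

Iterating the claim gives nested non-empty compact subsets of the initial arc. A point in their intersection yields a solution all of whose kicks are admissible. Its kicks are separated by scaled times $\asymp1$, so it is global, and $\|z\|\le c\nu\le c\gamma^{-3}$ throughout.

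Between any two kicks $Q$ vanishes, and at that instant $|Y|=I_b/2\ge0.405-o(1)$. Since $w_m=y_0(Y-\beta Z)$, we conclude that $\limsup|w_m|\ge0.4\,y_0$, which is (11). ∎
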